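# Explicit Time-Optimal Speed Profiles under Coupled Speed and Acceleration Limits, with Nearly Tight Switching Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-time traversal of a given path is studied under $m$ constraints, each linear in path acceleration and squared speed, with coefficients that vary along the path. Rest is assumed to be strictly admissible, and the constraints to bound both speed and acceleration. For measurable coefficients, the optimal profile is shown to be the pointwise minimum of two independent sweeps. For piecewise analytic coefficients, each sweep is constructed by finitely many root searches and quadratures, zero-inertia points included. If the coefficients have $p$ polynomial pieces of degree at most $n$, the optimal profile has $O(pnm^3)$ arcs, and $O(pm^2\log^* m)$ arcs for fixed $n$. Instances with $\Omega(pnm^2)$ arcs show that these bounds are tight for fixed $m$ and nearly tight for fixed $n$.

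## 1. Introduction

Selvaratnam, Cantoni and Manzie [1] construct the minimum-time speed profile along a planar path by means of a forward and a reverse sweep. Their theorem requires smooth, strictly monotone curvature, and constant, decoupled limits on speed and on tangential and normal acceleration. It also assumes that both sweeps terminate. In this paper the construction is extended to paths in any dimension, without monotonicity, and to any finite system of constraints
$$a_i(s)x'(s)+b_i(s)x(s)\le c_i(s)$$
on the squared speed $x$, provided that rest is strictly admissible and that speed and acceleration are bounded. Joint torque limits, per-axis acceleration limits, polygonal friction models and quadratic drag all lead to this form. The two-sweep formula is proved for measurable coefficients. Termination is proved for piecewise analytic coefficients, and more generally for piecewise $C^1$ coefficients when certain explicit functions of them have finitely many zeros. The main quantitative result bounds the number of arcs in the optimal profile. For piecewise polynomial coefficients, the worst case is linear in the degree when the number of constraints is fixed. It is quadratic in the number of constraints, up to an iterated logarithm, when the degree is fixed.

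Constraints of this form go back to the phase-plane methods of Bobrow, Dubowsky and Gibson [2] and Shin and McKay [3]. A finiteness hypothesis is imposed in [2], and termination is derived from regularity hypotheses in [3], so finite switching as such is not new. To the author's knowledge, however, the worst-case number of switches has not been estimated before. The chief difficulty for phase-plane methods arises at zero-inertia points, where some $a_i$ vanishes [4]. Pham [5] derives the slope with which numerical integration should be restarted at such a point. Other methods solve the problem on a grid [6, 7, 8], recently with jerk limits and optimality certificates [9]. Spasojevic, Murali and Karaman [10] identify the continuous optimum as the supremum of all feasible profiles when the acceleration bounds are continuous. They also prove convergence of the method of [7] under further hypotheses.

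Exact solutions are known for particular models: a point mass with a combined acceleration limit [11], a vehicle with drag on a clothoid [12], and per-axis acceleration limits on polynomial paths, where the squared speed is piecewise rational [13]. The closest general result is due to Consolini, Laurini, Locatelli and Minari [14], whose tangential acceleration bounds may depend on position but not on speed. They express the optimum as an infimum of extremal profiles, in the manner of McShane's Lipschitz extension [15]. That formula already dispenses with monotone curvature in the model of [1]. Theorem 1(i) below extends it to speed-dependent bounds with zero-inertia points. The finite construction and the two-sided switching estimates have no counterpart in [1], [10] or [14].

The count of arcs has two ingredients. First, the admissible pairs of acceleration and squared speed form a moving polygon, whose changes can be counted by Davenport–Schinzel sequences. This technique is borrowed from work on convex hulls of moving points [16, 17]. Second, a comparison argument shows that a sweep can use an edge of the polygon only once between consecutive events involving that edge.

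## 2. Preliminaries

### 2.1. Notation

For integers $i\le j$, let $[i:j]:=\{i,\dots,j\}$. One-sided limits of $z$ at $t$ are written $z(t-)$ and $z(t+)$. An inequality is *active* when it holds with equality. The iterated logarithm is denoted by $\log^*$. A *field* is a bounded function $f:[0,L]\times\mathbb R\to\mathbb R$ that is measurable in its first argument and continuous in its second.

### 2.2. Technical results

Three standard facts are needed.

**Proposition 1.** *Let $f$ be a field and $\Gamma\ge0$, with $f(s,y)-f(s,z)\le\Gamma(y-z)$ whenever $y\ge z$. For each $(t,y)$, the problem $x'=f(s,x)$, $x(t)=y$, has a unique absolutely continuous solution $\Phi(\cdot\,;t,y)$ on $[t,L]$. It is continuous and non-decreasing in $y$.*

*Moreover, let $z$ be continuous on $[t,t')$ and locally absolutely continuous on $(t,t')$. If $z(t)\le y$ and $z'\le f(s,z)$ almost everywhere, then $z\le\Phi(\cdot\,;t,y)$ on $[t,t')$. The same holds with these three inequalities reversed.*

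*Proof.* Existence is Carathéodory's theorem [18, Chapter 2]. Suppose $z_1'\le f(s,z_1)$ and $z_2'\ge f(s,z_2)$ almost everywhere. Then $g:=\max\{z_1-z_2,0\}$ satisfies $g'\le\Gamma g$ almost everywhere, so $e^{-\Gamma s}g(s)$ is non-increasing. All the remaining claims follow. ∎

**Proposition 2.** *Let $f,g$ be fields. Let $\mathcal Z$ be a non-empty family of non-negative absolutely continuous functions on $[0,L]$, each satisfying $f(s,z)\le z'\le g(s,z)$ almost everywhere. Then the pointwise infimum of $\mathcal Z$ is Lipschitz and satisfies the same inequalities.*

*Proof.* The members of $\mathcal Z$ share a Lipschitz constant, which passes to the infimum. Choose a sequence that is dense in $\mathcal Z$ in the uniform norm, and let $z_n$ be the minimum of its first $n$ terms. At almost every point, $z_n$ has the value and derivative of one of those terms. Hence
$$\int_s^{s'}f(\theta,z_n(\theta))\,d\theta\le z_n(s')-z_n(s)\le\int_s^{s'}g(\theta,z_n(\theta))\,d\theta\qquad(s<s').$$
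The $z_n$ decrease to the infimum. Pass to the limit by dominated convergence, and differentiate. ∎

A *Davenport–Schinzel sequence of order $d$* has no two equal adjacent terms, and no subsequence of length $d+2$ that alternates between two distinct symbols. Its greatest possible length on $m$ symbols is denoted by $\lambda_d(m)$.

**Proposition 3** ([19, 20]; see also [17]). *For all $d,m\ge1$,*
$$m\le\lambda_d(m)\le1+\tfrac12dm(m-1).$$
*For each fixed $d$, $\lambda_d(m)=O(m\log^*m)$.*

## 3. Problem formulation

Let $r$ be a path with parameter $s\in[0,L]$, not necessarily arc-length, and let $x(s)=\dot s^2$. The velocity is $r'\sqrt x$, and the acceleration is $\frac12r'x'+r''x$. Limits that are linear in acceleration and quadratic in velocity are therefore linear in $(x',x)$ [5, 6].

**Problem 1.** Given $a_i,b_i,c_i:[0,L]\to\mathbb R$ for $i\in[1:m]$, and $v_0,v_L\ge0$, minimise
$$J(x)=\int_0^L\frac{ds}{\sqrt{x(s)}}$$
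over absolutely continuous $x:[0,L]\to[0,\infty)$, subject to $x(0)\le v_0^2$, $x(L)\le v_L^2$, and
$$a_i(s)x'(s)+b_i(s)x(s)\le c_i(s),\qquad i\in[1:m],\tag{1}$$
for almost every $s$. Such an $x$ is called *feasible*.

The problem of [1] has signed curvature $\kappa$ and limits $A,B,C,V>0$ on acceleration, braking, normal acceleration and speed. It is the case $m=5$ in which the triples $(a_i,b_i,c_i)$ are
$$(1,0,2A),\quad(-1,0,2B),\quad(0,\kappa,C),\quad(0,-\kappa,C),\quad(0,1,V^2).\tag{2}$$

**Definition 1** (Arcs). An *arc* of a feasible profile is a closed interval of positive length on which one fixed constraint in (1) is active almost everywhere. The least number of arcs of $x$ that cover $[0,L]$ is denoted by $N(x)$. If no finite cover exists, $N(x):=\infty$.

Non-negativity of $x$ is treated as constraint $0$, with $(a_0,b_0,c_0):=(0,-1,0)$. The *admissible polygon* at $s$ is
$$K(s):=\{(u,y)\in\mathbb R^2\mid a_i(s)u+b_i(s)y\le c_i(s)\text{ for all }i\in[0:m]\}.$$
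The first assumption says that rest is strictly admissible, and that speed and acceleration are bounded.

**Assumption 1.** The coefficients are measurable. There are $\delta,U>0$ such that, for all $s$ and all $i\in[1:m]$,
$$c_i(s)>0,\qquad\delta\big(|a_i(s)|+|b_i(s)|\big)\le c_i(s),\qquad K(s)\subset[-U,U]\times[0,U].$$

The $a_i$ may vanish, to any order or on whole intervals. For $i,j,l\in[0:m]$, define
$$D_{ij}:=a_ib_j-a_jb_i,\qquad P_{ij}:=a_ic_j-a_jc_i,$$
$$T_{ij}:=(c_ib_j-c_jb_i)D_{ij}-P_{ij}'D_{ij}+P_{ij}D_{ij}',\qquad
\Delta_{ijl}:=\det\begin{bmatrix}a_i&b_i&c_i\\a_j&b_j&c_j\\a_l&b_l&c_l\end{bmatrix}.$$
These functions and the $a_i$ are the *test functions*. The second assumption is used only for the finite construction and the count of arcs.

**Assumption 2.** There are knots $0=L_0<\dots<L_p=L$ and an integer $k\ge1$ such that the following holds on each *piece* $(L_{h-1},L_h)$. The coefficients extend to $C^1$ functions on the closure of the piece, with $c_1,\dots,c_m$ positive there. Each test function either vanishes identically on the piece or has at most $k$ zeros in it.

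The condition on zeros holds for some $k$ if the coefficients are analytic on the closed pieces. It holds with $k=4n$ if they are polynomials of degree at most $n$, where $n\ge1$. No general-position hypothesis is made.

## 4. Construction of an optimal speed-squared profile

Let $\mu(s)$ be the largest $y$-coordinate in $K(s)$. For $y\in[0,\mu(s)]$, write
$$\{u\mid(u,y)\in K(s)\}=[\alpha(s,y),\beta(s,y)].$$
Extend $\alpha(s,\cdot)$ and $\beta(s,\cdot)$ to $\mathbb R$ by their values at the nearer end of $[0,\mu(s)]$. Define the *ceiling*
$$\nu(t):=\lim_{\varepsilon\downarrow0}\ \operatorname*{ess\,inf}_{s\in[0,L],\ |s-t|<\varepsilon}\mu(s),$$
and then lower $\nu(0)$ to $v_0^2$ and $\nu(L)$ to $v_L^2$ if those values are smaller.

Let $\Phi(s;t,y)$, for $s\ge t$, be the solution of $x'=\beta(s,x)$ with $x(t)=y$. Let $\Psi(s;t,y)$, for $s\le t$, be the solution of $x'=\alpha(s,x)$ with $x(t)=y$. Both are shown below to exist and be unique. The forward and reverse profiles are
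$$x_F(s):=\inf_{t\in[0,s]}\Phi(s;t,\nu(t)),\qquad x_R(s):=\inf_{t\in[s,L]}\Psi(s;t,\nu(t)).\tag{3}$$

Under Assumption 2, these infima can be resolved in finitely many steps. The knots and the isolated zeros of the test functions divide $[0,L]$ into finitely many open intervals, called *cells*. Where $a_i(s)>0$, put
$$\beta_i(s,y):=\frac{c_i(s)-b_i(s)y}{a_i(s)}.$$
On each cell $(\sigma,\tau)$, Lemma 3 provides indices $i_1,\dots,i_R$ and explicit curves $0=\eta_0<\eta_1<\dots<\eta_R=\mu$ such that
$$\beta(s,y)=\beta_{i_q}(s,y)\quad\text{for }\eta_{q-1}(s)\le y\le\eta_q(s).\tag{4}$$
It also shows that each sign
$$e_q:=\operatorname{sgn}\big(\beta(s,\eta_q(s))-\eta_q'(s)\big)\tag{5}$$
is constant on the cell. Between consecutive curves, the forward profile is given by the quadrature
$$X_i(s;t,y):=y\,w_i(t,s)+\int_t^s w_i(\theta,s)\frac{c_i(\theta)}{a_i(\theta)}\,d\theta,\qquad w_i(t,s):=\exp\Big(-\int_t^s\frac{b_i}{a_i}\Big).\tag{6}$$
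If $a_i(t+)=0$, the integrals are improper, and $\exp(-\infty):=0$. Values of $\eta_q$ and $X_i$ at $\sigma$ are understood as right limits.

**Algorithm 1.** $\mathtt{Sweep}(a,b,c,v_0)$ returns a function $x$ on $[0,L)$.

1. Set $y\leftarrow v_0^2$.
2. For each cell $(\sigma,\tau)$, from left to right, set $t\leftarrow\sigma$ and $y\leftarrow\min\{y,\mu(\sigma+)\}$. Repeat the following *pass* while $t<\tau$.
   - (a) Let $q$ be the least index in $[1:R]$ such that either $\eta_q(t)>y$, or $\eta_q(t)=y$ and $e_q\le0$.
   - (b) If there is no such index, set $z\leftarrow\eta_R$ and $t'\leftarrow\tau$.
   - (c) Otherwise, if $\eta_q(t)=y$ and $e_q=0$, set $z\leftarrow\eta_q$ and $t'\leftarrow\tau$.
   - (d) Otherwise, set $z\leftarrow X_{i_q}(\cdot\,;t,y)$. Let $t'$ be the first point of $(t,\tau)$ at which $z$ meets $\eta_{q-1}$ or $\eta_q$, or $\tau$ if there is none.
   - (e) Define $x:=z$ on $[t,t')$. Set $y\leftarrow z(t'-)$ and $t\leftarrow t'$.

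Let $\gamma(s):=L-s$. The main result can now be stated.

**Theorem 1.** *Suppose Assumption 1 holds, and let*
$$x^\star:=\min\{x_F,x_R\}.$$

*(i) The profile $x^\star$ is Lipschitz and feasible, and every feasible $x$ satisfies $x\le x^\star$. It is the unique solution of Problem 1.*

*If Assumption 2 also holds, then:*

*(ii) Both of the following calls terminate, and on $(0,L)$,*
$$x_F=\mathtt{Sweep}(a,b,c,v_0),\qquad x_R=\mathtt{Sweep}(-a\circ\gamma,\,b\circ\gamma,\,c\circ\gamma,\,v_L)\circ\gamma.$$

*(iii) The number of arcs satisfies*
$$N(x^\star)\le152\,pkm\,\min\{m^2,\lambda_{12k}(m)\}.$$

The constant in (iii) has not been optimised. The next theorem shows how little the order of growth can be improved.

**Theorem 2.** *Let $p\ge1$, $m\ge4$ and $n\ge2$. Consider all instances satisfying Assumptions 1 and 2 that have $m$ constraints and $p$ pieces, with polynomial coefficients of degree at most $n$ on each piece. The largest value $N_{\max}$ of $N(x^\star)$ among them satisfies*
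$$p\big(\lfloor m/2\rfloor-1\big)^2\lfloor n/2\rfloor\ \le\ N_{\max}\ \le\ 608\,pnm\,\min\{m^2,\lambda_{48n}(m)\}.$$
*In particular, $N_{\max}=\Theta(pn)$ for fixed $m$. For fixed $n$, it is $\Omega(pm^2)$ and $O(pm^2\log^*m)$.*

**Remark 1** (Boundary conditions). As in [1], a boundary speed is made free by taking $v_0$ or $v_L$ large. If some feasible profile meets a boundary inequality with equality, then so does $x^\star$, by (i).

Theorem 1 is proved in the rest of this section, with Assumption 1 in force throughout. Theorem 2 is proved in Section 5.1.

### 4.1. The admissible polygon

Where $D_{ij}\ne0$, the boundary lines of constraints $i$ and $j$ meet at height
$$\xi_{ij}:=P_{ij}/D_{ij}.$$
The first lemma shows that $\beta$ is one-sided Lipschitz, uniformly in $s$, however small the $a_i$ become.

**Lemma 1.** *The function $\mu$ is measurable, with values in $[\delta,U]$. The functions $\alpha\le\beta$ are fields bounded by $U$. They satisfy $\alpha(s,0)\le-\delta$, $\beta(s,0)\ge\delta$, and $\alpha(s,y)<\beta(s,y)$ for $y<\mu(s)$. Moreover,*
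$$\beta(s,y)-\beta(s,z)\le\frac U\delta(y-z)\qquad\text{for }y\ge z.\tag{7}$$

*Proof.* Fix $s$. The polygon $K(s)$ contains $[-\delta,\delta]\times[0,\delta]$. It is bounded, so some $a_i$ is positive and some is negative.

If $i,j\in[1:m]$ and $a_i>0\ge a_j$, then $P_{ij}>0$, and eliminating $u$ from constraints $i$ and $j$ gives $D_{ij}y\le P_{ij}$. These inequalities characterise the heights $y\ge0$ attained in $K(s)$. Therefore
$$\mu=\min\{\xi_{ij}\mid i,j\in[1:m],\ a_i>0\ge a_j,\ D_{ij}>0\}.\tag{8}$$
For $y\in[0,\mu]$,
$$\beta(s,y)=\min_{a_i>0}\frac{c_i-b_iy}{a_i},\qquad\alpha(s,y)=\max_{a_i<0}\frac{c_i-b_iy}{a_i}.\tag{9}$$
Measurability in $s$ and continuity in $y$ follow. On $[0,\mu]$, the difference $\beta-\alpha$ is concave and non-negative, and it is at least $2\delta$ at $0$. It is therefore positive on $[0,\mu)$.

Let $i$ attain the minimum in (9) at $y=0$, so that $c_i/a_i\le U$. On $[0,\mu]$, the concave function $\beta(s,\cdot)$ lies below $\beta_i(s,\cdot)$ and agrees with it at $0$. Its slopes are thus at most
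$$-\frac{b_i}{a_i}\le\frac{c_i}{\delta a_i}\le\frac U\delta.$$
Extension by constants preserves this bound, which proves (7). ∎

Proposition 1 therefore applies to $\beta$, and $\Phi$ is well defined.

Suppose $a_i(s)>0$. The point $(\beta_i(s,y),y)$ satisfies constraint $j$ if and only if $D_{ij}y\le P_{ij}$, and equality corresponds to equality. The heights at which this point belongs to $K(s)$ form the *edge*
$$E_i(s):=\{y\mid D_{ij}y\le P_{ij}\text{ for all }j\in[0:m]\}\subset[0,\mu(s)].$$
On this set, $\beta(s,\cdot)=\beta_i(s,\cdot)$. The edge is *present* if it contains more than one point. Define
$$\ell_i:=\max\{\xi_{il}\mid D_{il}<0\},\qquad h_i:=\min\{\xi_{ij}\mid D_{ij}>0\}.$$

**Lemma 2.** *At any $s$ with $a_i(s)>0$, the following hold.*

*(a) Both $\ell_i$ and $h_i$ are finite. Edge $i$ is present if and only if $\ell_i<h_i$, and $P_{ij}\ge0$ whenever $D_{ij}=0$. In that case $E_i=[\ell_i,h_i]$.*

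*(b) If edge $i$ is present, then $h_i=\mu$ if and only if some index $j$ attaining $h_i$ has $a_j\le0$.*

*(c) Wherever the terms are defined,*
$$\xi_{il}-\xi_{ij}=\frac{a_i\Delta_{ijl}}{D_{ij}D_{il}},\qquad\beta_i(s,\xi_{ij})-\xi_{ij}'=\frac{T_{ij}}{D_{ij}^2}.\tag{10}$$

*Proof.* (a) The set defining $\ell_i$ is non-empty, since $D_{i0}=-a_i<0$. If no $D_{ij}$ were positive, $K(s)$ would contain a ray in the direction $(-b_i,a_i)$, contrary to boundedness. The rest follows from the definition of $E_i$.

(b) If such a $j$ exists, then $j\neq0$, and (8) gives $\mu\le\xi_{ij}=h_i\le\mu$. Conversely, let $h_i=\mu$. Some constraint $j\in[1:m]$ with $a_j\le0$ must be active at $(\beta_i(s,\mu),\mu)$. Otherwise, a small decrease in $u$ would make every constraint strict, and $\mu$ would not be maximal. For this $j$, $D_{ij}\mu=P_{ij}>0$. Hence $D_{ij}>0$ and $\xi_{ij}=h_i$.

(c) Row reduction gives $a_i\Delta_{ijl}=D_{ij}P_{il}-P_{ij}D_{il}$, which is the first identity. The second follows from $\beta_i(s,\xi_{ij})=(c_ib_j-c_jb_i)/D_{ij}$ and the quotient rule. ∎

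**Lemma 3.** *Under Assumption 2, $\mu$ is Lipschitz on each piece. On each cell there are indices $i_1,\dots,i_R$, with $1\le R\le m$, and $C^1$ curves $0=\eta_0<\dots<\eta_R=\mu$, such that $E_{i_q}=[\eta_{q-1},\eta_q]$. In particular, (4) holds. The signs (5) are constant, $e_0=1$, and each $\eta_q$ has one-sided limits at the ends of the cell.*

*Proof.* On a piece, the coefficients are Lipschitz and $c_1,\dots,c_m$ are bounded away from zero. The polygons are uniformly bounded, so there is a constant $H$ with $K(t)\subset(1+H|s-t|)K(s)$ for all $s,t$ in the piece. Hence $\mu(t)\le\mu(s)+HU|s-t|$.

For fixed $s$, the edges cover $[0,\mu]$ by (9). They are closed and finite in number, so the present edges also cover it. Two present edges with equal slopes, or with overlapping interiors, lie on the same line and coincide. By concavity, distinct present edges occur in order of decreasing slope $-b_i/a_i$. The difference between the slopes of edges $i$ and $j$ is $D_{ij}/(a_ia_j)$.

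Together with Lemma 2, this shows that the signs of the test functions determine which edges are present, their order, and the indices attaining each $h_i$. These signs are constant on a cell. List the distinct present edges in order as $i_1,\dots,i_R$, and put $\eta_q:=h_{i_q}$. Then $\eta_q=\xi_{i_qj}$ for a fixed $j$, and $e_q=\operatorname{sgn}T_{i_qj}$ by (10). Lemma 1 gives $e_0=1$.

Finally, either $\eta_q'\le U$ throughout the cell or $\eta_q'\ge-U$ throughout it. One of the bounded functions $\eta_q(s)\mp Us$ is therefore monotone, so the limits exist. ∎

Under Assumption 2, it follows that $\nu=\mu$ on each piece, and $\nu(t)=\min\{\mu(t-),\mu(t+)\}$ at interior knots.

### 4.2. Forward sweep

Assumption 2 is in force in this subsection. The map $y\mapsto\Phi(s;t,y)$ is continuous and non-decreasing, so it commutes with infima. Uniqueness of solutions and (3) then give
$$x_F(s)=\min\Big\{\Phi(s;t,x_F(t)),\ \inf_{\theta\in(t,s]}\Phi(s;\theta,\nu(\theta))\Big\}\qquad(t<s).\tag{11}$$
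Since $\beta(s,0)>0$, comparison with the zero function gives $x_F\ge0$. Taking $t=s$ in (3) gives $x_F\le\nu$.

**Lemma 4.** *The profile $x_F$ is right-continuous, and*
$$x_F(0)=\min\{v_0^2,\mu(0+)\},\qquad x_F(s)=\min\{x_F(s-),\mu(s+)\}\quad(0<s<L).$$
*It is continuous on each piece. On any open subinterval of a piece where $x_F<\mu$, it solves $x'=\beta(s,x)$.*

*Proof.* The value at $0$ is $\nu(0)$. Since $|\beta|\le U$, (11) yields
$$\Big|x_F(s)-\min\big\{x_F(t),\inf_{(t,s]}\nu\big\}\Big|\le U(s-t).$$
Letting $s\downarrow t$ proves right-continuity, because $x_F(t)\le\nu(t)\le\mu(t+)$. The same estimate shows that $x_F(s)-Us$ is non-increasing, so left limits exist. Letting $t\uparrow s$ gives $x_F(s)=\min\{x_F(s-),\nu(s)\}$. As $x_F(s-)\le\mu(s-)$, the stated formula and continuity on pieces follow.

Suppose $x_F(t)<\mu(t)$ at a point of a piece. By continuity of $\mu$, the first term in (11) is the smaller one for $s$ slightly greater than $t$. Thus $x_F=\Phi(\cdot\,;t,x_F(t))$ just to the right of $t$. By continuity and uniqueness, this identity persists within the piece for as long as $x_F<\mu$. ∎

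**Lemma 5** (Barriers). *Let $(\sigma,\tau)$ lie in a piece, and let $t\in[\sigma,\tau)$. Let $\xi$ be continuous on $[t,\tau)$ and $C^1$ on $(t,\tau)$, with $\xi\le\mu$ on $(t,\tau)$.*

*(a) If $\xi'\le\beta(s,\xi)$ on $(t,\tau)$ and $x_F(t)\ge\xi(t)$, then $x_F\ge\xi$ on $[t,\tau)$.*

*(b) If $\xi'\ge\beta(s,\xi)$ on $(t,\tau)$ and $x_F(t)\le\xi(t)$, then $x_F\le\xi$ on $[t,\tau)$.*

*(c) Suppose $(\sigma,\tau)$ is a cell and $\xi=\eta_q$. The conclusion of (a) is strict on $(t,\tau)$ if $e_q=1$ and $q<R$. The conclusion of (b) is strict on $(t,\tau)$ if $e_q=-1$.*

*Proof.* In (a), Proposition 1 shows that every term in (11) is at least $\xi(s)$. In (b), it gives $x_F\le z\le\xi$, where $z:=\Phi(\cdot\,;t,x_F(t))$.

Over a cell, $\beta$ is jointly continuous by (9), so solutions of $x'=\beta(s,x)$ are $C^1$. Suppose equality holds in (a) at some $s\in(t,\tau)$, with $q<R$. Then $x_F(s)<\mu(s)$, so $x_F$ is a solution near $s$. The difference $x_F-\eta_q$ has a minimum at $s$, which forces $e_q=0$. If equality holds in (b) at $s\in(t,\tau)$, then $z-\eta_q$ attains its maximum $0$ at $s$, and again $e_q=0$. ∎

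**Lemma 6.** *Algorithm 1 makes at most $m+2$ passes in each cell, and returns $x_F$ on $[0,L)$.*

*Proof.* Suppose a pass starts with $y=x_F(t)$. It is shown below that the pass is well defined, that $t'>t$, and that $z=x_F$ on $[t,t')$. By Lemma 4, the first pass starts with the correct value, and then so does each later one.

In step (b), $y=\eta_R(t)$ and $e_R=1$. Lemma 5(a) and $x_F\le\mu$ give $x_F=\eta_R$ on $[t,\tau)$. In step (c), Lemma 5(a) and (b) together give $x_F=\eta_q$ on $[t,\tau)$.

In step (d), either $y<\eta_q(t)$, or $y=\eta_q(t)$ and $e_q=-1$. By minimality of $q$, and because $e_0=1$, either $y>\eta_{q-1}(t)$, or $y=\eta_{q-1}(t)$ and $e_{q-1}=1$. Right-continuity and Lemma 5(c) show that
$$\eta_{q-1}<x_F<\eta_q$$
on a non-empty maximal interval $(t,t'')\subset(t,\tau)$. Write $i=i_q$. By Lemma 4 and (4), $a_ix_F'+b_ix_F=c_i$ on this interval. Consequently,
$$x_F(s)=X_i(s;\theta,x_F(\theta))\qquad(t<\theta<s<t'').\tag{12}$$
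If $a_i(t+)>0$, letting $\theta\downarrow t$ gives $x_F(s)=X_i(s;t,y)$.

Suppose instead that $a_i(t+)=0$. Since $|x_F'|\le U$, the differential equation gives $b_i(t+)y=c_i(t+)>0$, so $b_i(t+)>0$. Also $0<a_i(\theta)=O(\theta-t)$. Hence $\int_t^sb_i/a_i=+\infty$, and $w_i(\theta,s)\to0$ as $\theta\downarrow t$. The integral term in (12) has a positive integrand. By monotone convergence, the improper integral in (6) is finite and equal to $x_F(s)$. It is then finite for every $s\in(t,\tau)$.

In either case, $z=x_F$ on $(t,t'')$. If $t''<\tau$, continuity places $z(t'')$ on $\eta_{q-1}$ or $\eta_q$. Thus $t'=t''$.

Every pass except the last in a cell ends at an interior point on some $\eta_q$. If $e_q=0$, or if $q=R$ and $e_q=1$, the next pass reaches $\tau$. Otherwise, Lemma 5(c) shows that $x_F$ never meets that curve again in the cell. There are $R+1$ curves, so there are at most $R+2\le m+2$ passes. ∎

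There are $O(pkm^3)$ cells, so a sweep makes $O(pkm^4)$ passes. Many consecutive passes merely continue the same arc, and Section 4.5 obtains a smaller count.

### 4.3. Reverse sweep

A profile $x$ is feasible if and only if $x\circ\gamma$ is feasible for the data $(-a\circ\gamma,b\circ\gamma,c\circ\gamma)$, with $v_0$ and $v_L$ exchanged. Under this transformation, each test function is composed with $\gamma$ and changes at most in sign. Each of Assumptions 1 and 2 is therefore preserved.

Mark the objects of the reversed problem with a tilde. Then $\tilde\nu=\nu\circ\gamma$ and $\tilde\beta(s,y)=-\alpha(\gamma(s),y)$. Under Assumption 1 alone, it follows that $\Psi$ is well defined, with
$$\Psi(s;t,y)=\tilde\Phi(\gamma(s);\gamma(t),y),\qquad x_R=\tilde x_F\circ\gamma.$$
Under Assumption 2, applying Lemma 6 to both problems proves Theorem 1(ii).

### 4.4. Feasibility and global optimality

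Only Assumption 1 is used in this subsection.

**Lemma 7.** *An absolutely continuous $x$ is feasible if and only if $0\le x\le\nu$ everywhere and*
$$\alpha(s,x(s))\le x'(s)\le\beta(s,x(s))\quad\text{almost everywhere}.\tag{13}$$

*Proof.* By definition, feasibility means that $x\ge0$, the boundary inequalities hold, and both $x\le\mu$ and (13) hold almost everywhere. For continuous $x$, this implies $x\le\nu$ everywhere.

For the converse, it suffices to check that $\nu\le\mu$ almost everywhere. Take a countable base of open intervals for $[0,L]$. Outside one null set, $\mu(t)$ is at least the essential infimum of $\mu$ over every basic interval containing $t$. Hence $\mu(t)\ge\nu(t)$ there. ∎

*Proof of Theorem 1(i).* For $t\in[0,L]$, define
$$z_t(s):=\begin{cases}\Psi(s;t,\nu(t)),&s\le t,\\\Phi(s;t,\nu(t)),&s\ge t.\end{cases}$$
Then $x^\star=\inf_tz_t$. Each $z_t$ satisfies (13), because $\alpha\le\beta$ everywhere. Each is non-negative, by comparison with the zero function in both directions. Proposition 2 shows that $x^\star$ is Lipschitz and satisfies (13). Moreover, $0\le x^\star(t)\le z_t(t)=\nu(t)$. By Lemma 7, $x^\star$ is feasible.

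Let $x$ be feasible, and fix $t$. Then $x(t)\le\nu(t)$ and $x'\le\beta(s,x)$ almost everywhere, so Proposition 1 gives $x\le z_t$ on $[t,L]$. The reversed problem gives $x\le z_t$ on $[0,t]$. Thus $x\le x^\star$.

The profile $\delta\min\{s,L-s,1\}$ is feasible and has finite cost. Hence $J(x^\star)<\infty$, and
$$x^\star>0\quad\text{on }(0,L).\tag{14}$$
Any other feasible profile is strictly below $x^\star$ on some interval, and so has strictly greater cost. ∎

**Remark 2** (Friction ellipse). This proof uses only the conclusions of Lemma 1, in both directions, and the inclusion $[-\delta,\delta]\times[0,\delta]\subset K(s)$. Part (i) therefore also holds for the constraints $(x'/2A)^2+(\kappa x/C)^2\le1$ and $x\le V^2$, with $\kappa$ bounded and measurable. There, $\beta=-\alpha$ is continuous and non-increasing in $y$. Parts (ii) and (iii) are not claimed for that model.

### 4.5. The number of arcs

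Assumption 2 is again in force. Put
$$\Lambda:=\lambda_{12k}(m),\qquad G:=\min\{m^2,\Lambda\}.$$
The cells are too numerous to give the required bound. Each constraint is instead assigned its own, coarser partition.

Fix a piece and $i\in[1:m]$. At each point of the piece where $a_i>0$, define two labels. The *upper label* is an index $j$ attaining $h_i$. Ties are broken first in favour of $a_j\le0$, and then in favour of the smallest index. The *lower label* is the smallest index $l$ attaining $\ell_i$.

**Lemma 8.** *Apart from finitely many cell endpoints, the part of the piece where $a_i>0$ is a union of at most $19kG$ disjoint open intervals, called blocks, whose ends are cell endpoints. On each block, the labels $j,l$ and the signs of $a_j$, $T_{ij}$ and $T_{il}$ are constant. Edge $i$ is present either throughout the block or nowhere on it.*

*Proof.* The labels are constant on each cell. Read the upper labels from left to right, over the cells and the points between them, and delete immediate repetitions. This gives a finite sequence on the $m$ symbols $[0:m]\setminus\{i\}$.

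Consider two distinct symbols $j,j'$. By (10), their eligibility as labels, and the preference between them, are determined by the signs of
$$a_i,\quad a_j,\quad a_{j'},\quad D_{ij},\quad D_{ij'},\quad\Delta_{ijj'}.$$
These functions have at most $6k$ isolated zeros in total. The zeros divide the piece into at most $12k+1$ points and open intervals, on each of which all six signs are constant. On any one of these sets, at most one of $j,j'$ occurs as the upper label. The sequence therefore has no alternation of length $12k+2$, and its length is at most $\Lambda$. The same argument applies to the lower labels.

It follows that at most $\min\{m^2,2\Lambda-1\}\le2G$ different pairs of upper and lower labels occur. Now remove the following points from the piece:

- the isolated zeros of $a_j$ for $j\in[1:m]$, and of $D_{ij}$, $P_{ij}$ and $T_{ij}$ for $j\in[0:m]\setminus\{i\}$, which number at most $4km$;
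- the points with $a_i>0$ at which a label is not locally constant, which number at most $2(\Lambda-1)$;
- the isolated zeros of $\Delta_{ijl}$ for each label pair $(j,l)$ that occurs, which number at most $2kG$.

The blocks are the remaining intervals on which $a_i>0$. The labels and the stated signs are constant on each. So is presence, by Lemma 2(a) and (10). Proposition 3 gives $m\le G$ and $\Lambda-1\le6kG$. The number of blocks is thus at most
$$1+4km+2(\Lambda-1)+2kG\le19kG.\qquad∎$$

Two kinds of open interval are called *segments* of $x_F$. On a *free segment*, $x_F<\mu$, the profile is $C^1$, and $x_F'=\beta(s,x_F)=\beta_i(s,x_F)$ for a fixed $i$. On a *ceiling segment*, $x_F=\mu=\xi_{ij}$ for fixed $i,j\in[1:m]$ with $a_i>0\ge a_j$.

**Lemma 9.** *The closures of at most $38\,pkmG$ segments of $x_F$ cover $[0,L]$.*

*Proof.* Let $I$ be a block for constraint $i$ on which edge $i$ is present, with labels $j,l$. On $I$, the curves $h_i=\xi_{ij}$ and $\ell_i=\xi_{il}$ are $C^1$. By (10), each of $\beta(s,h_i)-h_i'$ and $\beta(s,\ell_i)-\ell_i'$ has constant sign. Define
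$$W:=\{s\in I\mid\ell_i<x_F<h_i\},\qquad Z:=\{s\in I\mid x_F=h_i\}.$$

*The set $W$ is empty or a free segment.* It is open, and $x_F'=\beta_i(s,x_F)$ on it by Lemma 4, so only connectedness needs proof. Suppose $s_1<s_2$ belong to $W$, and let $t\in(s_1,s_2)$ be the first point after $s_1$ outside $W$. The left derivative of $x_F$ at $t$ is $\beta_i(t,x_F(t))=\beta(t,x_F(t))$.

If $x_F(t)=h_i(t)$, the profile reaches $h_i$ from below. Hence $\beta(s,h_i)\ge h_i'$ at $t$, and therefore throughout $I$. Lemma 5(a) gives $x_F(s_2)\ge h_i(s_2)$. If $x_F(t)=\ell_i(t)$, then likewise $\beta(s,\ell_i)\le\ell_i'$ throughout $I$, and Lemma 5(b) gives $x_F(s_2)\le\ell_i(s_2)$. Both conclusions contradict $s_2\in W$.

*The interior of $Z$ is empty or a segment.* Suppose it is non-empty, and choose a point of it that lies in a cell. At that point, (11) gives $h_i'=x_F'\le\beta(s,h_i)$. Hence $h_i'\le\beta(s,h_i)$ throughout $I$.

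If $a_j\le0$, then $h_i=\mu$ on $I$ by Lemma 2(b). By Lemma 5(a), every point of $I$ to the right of a point of $Z$ is also in $Z$. The interior of $Z$ is therefore a ceiling segment.

If $a_j>0$, the tie-breaking rule and Lemma 2(b) give $h_i<\mu$ on $I$. Lemma 4 shows that $h_i'=\beta(s,h_i)$ at the chosen point, and hence throughout $I$. By Lemma 5(a) and (b), every point of $I$ to the right of a point of $Z$ is again in $Z$. The interior of $Z$ is then a free segment.

Each block thus contributes at most two segments. Summing over pieces and constraints gives at most $38\,pkmG$ in total.

If their closures did not cover $[0,L]$, some open interval inside a cell would meet none of them. On that interval, $x_F$ could never lie strictly between consecutive curves $\eta_q$, since such a point belongs to a set $W$. By continuity and (14), it would coincide with a single $\eta_q=h_{i_q}$, with $q\ge1$. The interval would then lie in the interior of a set $Z$, which is a contradiction. ∎

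*Proof of Theorem 1(iii).* Let $n_0:=38\,pkmG$. Shrink the cover in Lemma 9 to a partition of $[0,L]$ into at most $n_0$ intervals. Do the same for $x_R$, using Section 4.3. On a free segment of $x_R$, one has $x_R<\mu$ and $x_R'=\alpha(s,x_R)$, with a fixed constraint active. The common refinement has fewer than $2n_0$ intervals, and the interior of each falls into one of three cases.

- *Both segments are free.* At any zero of $x_F-x_R$, the common value is below $\mu$. The derivative of the difference is then $\beta-\alpha>0$, by Lemma 1. There is consequently at most one zero, and two arcs of $x^\star$ cover the interval.
- *Exactly one segment is free.* Then $x^\star$ equals the free profile, and the interval is a single arc.
- *Both are ceiling segments.* Then $x^\star=\xi_{ij}$ with $a_i>0\ge a_j$. Let $g_i,g_j$ be the slacks of constraints $i,j$ along $x^\star$, which are non-negative by feasibility. Almost everywhere,
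$$a_ig_j-a_jg_i=P_{ij}-D_{ij}x^\star=0.$$
Both $a_ig_j$ and $-a_jg_i$ are non-negative, so $g_j=0$. The interval is a single arc.

Hence $N(x^\star)\le4n_0=152\,pkmG$. ∎

## 5. Examples

### 5.1. Profiles with many switches

The following instances slow the vehicle repeatedly. After each slowdown, it must use every acceleration constraint to regain speed.

*Proof of Theorem 2.* The upper bound is Theorem 1(iii) with $k=4n$. The asymptotic statements follow from the two bounds and Proposition 3.

For the lower bound, let $g:=\lfloor m/2\rfloor-1$ and $q:=\lfloor n/2\rfloor$. Put
$$L:=10pgq,\qquad S:=\{5,15,\dots,L-5\},\qquad v_0=v_L=2.$$
Divide $[0,L]$ into $p$ equal pieces. In each piece, split its $gq$ points of $S$ into sets $S_1,\dots,S_g$ of size $q$. Choose distinct numbers $y_1,\dots,y_g\in(2,3)$, common to all pieces. On each piece, impose $-x'\le1$, $x\le4$, and
$$x'+\frac{y_i}{16}x\le2+\frac{y_i^2}{32},\qquad i\in[1:g],\tag{15}$$
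$$x\le1+18\prod_{t\in S_j}(s-t)^2,\qquad j\in[1:g].\tag{16}$$
At knots, use the coefficients of either adjacent piece. If $m$ is odd, repeat the constraint $-x'\le1$. There are then $m$ constraints of degree at most $n$. Assumptions 1 and 2 hold, with $\delta=\frac12$ and $U=4$.

Constraint $i$ in (15) reads $x'\le\beta_i(x)$, where
$$\beta_i(y)=2-\frac{y^2}{32}+\frac{(y-y_i)^2}{32}.$$
On $[0,4]$, its values lie in $[\frac32,3)$. On a small open interval $Y_i\subset(2,3)$ about $y_i$, it is strictly smaller than every other $\beta_{i'}$.

Let $\rho(s)\le5$ be the distance from $s$ to $S$. Each factor of the product in (16) is at least $\rho(s)^2$, and all but at most one are at least $25$. The right side of (16) is thus at least $1+18\rho(s)^2$. It follows that
$$z(s):=\min\{\max\{\rho(s),1\},4\}$$
is feasible. By Theorem 1(i) and (16), every $t\in S$ satisfies
$$x^\star(t)=1,\qquad x^\star(t+4)=4.$$

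Fix $t\in S$ and $i\in[1:g]$. The Lipschitz function $x^\star$ crosses $Y_i$ upwards, so the set
$$\Omega_{t,i}:=\{s\in(t,t+4)\mid x^\star(s)\in Y_i,\ (x^\star)'(s)>0\}$$
has positive measure. Since $(x^\star)'<3$ almost everywhere, each point of this set has $\rho(s)=s-t>\frac13$. The right sides of (16) then exceed $3$, so those constraints are inactive. The constraints $-x'\le1$ and $x\le4$ are also inactive. By the choice of $Y_i$, at almost every point of $\Omega_{t,i}$ only constraint $i$ of (15) can be active.

Take any finite cover by arcs, and assign to each arc a constraint that is active on it. Some arc meets $\Omega_{t,i}$ in positive measure, and it must be assigned constraint $i$ of (15). The profile increases along this arc. The arc therefore cannot continue from $\Omega_{t,i}$, where $x^\star>2$, to the next point of $S$, where $x^\star=1$. Different pairs $(t,i)$ thus require different arcs, and
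$$N(x^\star)\ge g|S|=pg^2q.\qquad∎$$

### 5.2. Planar spline paths

The model (2) satisfies Assumption 1 whenever $\kappa$ is bounded and measurable. For spline paths, Assumption 2 holds as well, although $\kappa$ need not be polynomial in arc-length.

**Corollary 1.** *Consider the model (2) on a planar path with continuous unit tangent, made of $p$ polynomial curves of degree at most $n$, each regular on its closed parameter interval. Both calls to Algorithm 1 terminate, and $N(x^\star)=O(pn)$. The implied constant is independent of the path, the limits and the boundary speeds.*

*Proof.* In (2), all $a_i$ and $c_i$ are constant, and $b_i=0$ whenever $a_i\ne0$. Every test function is therefore an affine function of $\kappa$, or a linear combination of $\kappa'$ and $\kappa^2$, with constant coefficients.

On one polynomial curve, let dots denote derivatives with respect to its polynomial parameter. Put $Q:=\det[\dot r\ \ \ddot r]$ and $\omega:=\|\dot r\|^2>0$. With the prime denoting the arc-length derivative,
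$$\kappa^2=\frac{Q^2}{\omega^3},\qquad\kappa'=\frac{\dot Q\omega-\frac32Q\dot\omega}{\omega^3}.$$
A linear combination of these has a polynomial numerator of degree at most $4n$. If $\kappa$ is not constant, any equation $\kappa=\kappa_0$ implies $Q^2=\kappa_0^2\omega^3$. This is a non-trivial polynomial equation of degree at most $6n$. Hence Assumption 2 holds with $k=6n$, and Theorem 1 applies with $m=5$. ∎

This treats general spline paths exactly, including curvature jumps. The stitching of segments proposed as future work in [1] reduces to the assignment $y\leftarrow\min\{y,\mu(\sigma+)\}$ in each sweep.

### 5.3. A smooth path with infinitely many switches

The condition on zeros in Assumption 2 cannot be replaced by smoothness and monotone curvature. Let
$$f(s):=-e^{-1/s}\big(2+\sin s^{-2}\big),\qquad f(0):=0.$$
Choose $L\le1$ so that $|f'|\le\frac12$ on $[0,L]$. In (2), take $A=B=\frac12$, $C=1$, $V=v_0=v_L=2$, and
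$$\kappa(s):=\frac1{1+s+f(s)}.$$
This curvature is $C^\infty$ and strictly decreasing. Formula (3) gives $x_R=1/\kappa$ and
$$x^\star(s)=x_F(s)=1+s+\min_{[0,s]}f.$$

If $N(x^\star)$ were finite, some interval $[0,\varepsilon]$ would be an arc. Since $1+s/2\le x^\star(s)\le1+s$, the active constraint could only be $x'\le1$ or $\kappa x\le1$. The first would require $f\ge0$ on $[0,\varepsilon]$, which is false. The second would require $f$ to be non-increasing there. This is also false, because $f'(s)>0$ at all sufficiently small $s$ with $\cos s^{-2}=1$. Thus $N(x^\star)=\infty$, although Theorem 1(i) still gives the optimum.

## 6. Conclusion

Two independent sweeps solve Problem 1 whenever the coefficients are measurable, rest is strictly admissible, and the admissible polygons are uniformly bounded. Under Assumption 2, which covers piecewise analytic data, Algorithm 1 constructs both sweeps by finitely many root searches and quadratures. The single formula (6) serves at regular and zero-inertia points alike. These operations are treated as exact, as in [1], and no bound on bit complexity is claimed.

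For piecewise polynomial coefficients, Theorem 2 determines the worst-case number of arcs up to a constant factor when $m$ is fixed, and up to a factor $O(\log^*m)$ when the degree is fixed. When both grow, a gap between $\Omega(pnm^2)$ and $O(pnm^3)$ remains. Closing it, and counting arcs for curved admissible sets such as the friction ellipse, are left open.
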